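# A Short Proof of the Functional Central Limit Theorem for Kaplan-Meier Distribution Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delgado, García-Suaza and Sant'Anna showed that Kaplan-Meier weighted distribution regression coefficients, centered and scaled, converge weakly to a Gaussian process on compact sets of durations. This article gives a short proof based on an exact martingale identity and a finite-sample second-moment bound for the weights. It uses no U-statistics, no functional delta method and no earlier limit theorem for censored data. The setting is theirs: independent censoring, a correctly specified smooth model with bounded covariates and positive link density at the true indices, and a square-integrable weighted score. Their second integrability condition is not needed, and their density condition is relaxed to continuity. The covariance agrees with theirs when censoring is continuous, and corrects it when censoring has atoms.

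## 1. Introduction

Central limit theorems for Kaplan-Meier integrals over the whole support have mostly been proved in one of two ways. The first expands the integral into U-statistics. It is due to Stute (1995), was extended to covariates by Stute (1996), and was made uniform over classes of integrands by Sánchez Sellero et al. (2005). The second uses martingales; see Gill (1983), Ying (1989) and Akritas (2000).

Each route has a cost. The U-statistic expansion produces several remainder terms, which call for extra integrability. The martingale route needs weaker conditions, but Akritas's theorem concerns a fixed function of the duration alone.

Distribution regression requires covariates and uniformity together. Delgado, García-Suaza and Sant'Anna (2022), DGS henceforth, fit a Kaplan-Meier weighted binary regression at each duration. Their main result is a functional central limit theorem for the coefficients. Their proof, the only one known to us, combines Stute's lemmas, limit theory for U-processes of order three (Arcones and Giné, 1993), and the Z-process lemma of Chernozhukov et al. (2013).

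This article replaces that machinery with three observations.

1. A Kaplan-Meier integral equals, exactly, an i.i.d. average plus one martingale minus one boundary term.
2. The relative error of a Kaplan-Meier weight has a second moment with an explicit bound, valid for all sample sizes and arbitrarily far into the tail. This controls the martingale without truncation.
3. The true coefficient path automatically has bounded variation. Doob's inequality and a telescoping sum therefore make the remainder bound uniform.

The closest earlier argument is that of Akritas (2000), and the ingredients of the first observation are known. The weights are inverse probabilities of censoring (Satten and Datta, 2001; Gerds et al., 2017). The influence function has the augmented form of Robins and Rotnitzky (1992), which integration by parts turns into a duration martingale; see, e.g., Baer and Strawderman (2024). The cancellation of the augmentation expresses Efron's (1967) redistribution of mass; Mao (2026) studies a multistate version. Our martingale of conditional means goes back to Ritov and Wellner (1988) and Efron and Johnstone (1990), and the boundary term is treated with ideas of Gill (1980) and Ying (1989). Inverse binomial moments were applied to censoring weights by Koul et al. (1981). We have not found the bound of Lemma A.1, or its combination with the third observation, elsewhere.

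Two points about the statement are discussed in Section 4. We make explicit a positivity condition on the link density that the revised version of DGS leaves implicit. We also correct their covariance formula for censoring times with atoms. Their bootstrap theorems are not treated here.

Section 2 presents the model and Section 3 the estimator. Section 4 states the theorem and compares its conditions with those of DGS. The proofs are in the Appendix.

## 2. Distribution Regression with Censored Durations

Let $T$ be a duration, $C$ a censoring time and $X$ a $k$-vector of covariates with support $\mathcal X$. An increasing change of time scale affects nothing, so we take $T,C>0$. We observe $n$ i.i.d. copies of $(Y,X,\delta)$, where $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$. Write $\mathbf X=(1,X')'$ and $\mathbf x=(1,x')'$. For $t$ in a set $\mathcal T_0$ of durations of interest, the model is
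$$
\mathbb P(T\le t\mid X)=\Lambda(\mathbf X'\theta_0(t))\quad\text{a.s.},\qquad \theta_0(t)\in\Theta\subset\mathbb R^{k+1}, \tag{2.1}
$$
where the link $\Lambda$ is a known distribution function with continuous density $\lambda$.

Let $F$ be the law of $(T,X)$ and write $F\varphi=\mathbb E\varphi(T,X)$. Let $F_T,F_C$ be the distribution functions of $T,C$, with right endpoints $\tau_T,\tau_C$. Put
$$
S(s)=\mathbb P(T>s),\qquad L(s)=\frac1{\mathbb P(C\ge s)},\qquad \pi(s)=\mathbb P(Y\ge s).
$$

**Assumption 2.1.** (a) $T$ is independent of $C$. (b) $\mathbb P(\delta=1\mid T,X)=\mathbb P(\delta=1\mid T)$. (c) Either $\tau_T<\tau_C$ or $\tau_C=\infty$.

These are Assumptions 1–3 of DGS, whose seven assumptions we number in order of appearance. They give $\mathbb P(\delta=1\mid T,X)=1/L(T)$ and $\pi(T)>0$ a.s.

## 3. The Kaplan-Meier Weighted Estimator

Let $R(u)=\#\{i:Y_i>u\}$ and $D(u)=\#\{i:Y_i=u,\ \delta_i=0\}$. The product-limit estimator of $L$ is
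$$
\hat L(s)=\prod_{u<s}\Big(1+\frac{D(u)}{R(u)}\Big),\qquad s\le Y_{n:n}=\max_iY_i .
$$
Order the sample, placing uncensored observations first within ties. By telescoping, the Kaplan-Meier weight of the $i$th observation is
$$
\frac{\delta_{[i:n]}}{n-i+1}\prod_{j<i}\Big(\frac{n-j}{n-j+1}\Big)^{\delta_{[j:n]}}
=\frac{\delta_{[i:n]}}{n}\prod_{j<i}\Big(\frac{n-j+1}{n-j}\Big)^{1-\delta_{[j:n]}}
=\frac{\delta_{[i:n]}}{n}\hat L(Y_{i:n}).
$$
The Kaplan-Meier integral of $\varphi$ is thus
$$
\hat F_n\varphi=\frac1n\sum_{i=1}^n\delta_i\hat L(Y_i)\varphi(Y_i,X_i).
$$

The DGS estimator $\hat\theta_n(t)$ is any maximizer over $\Theta$ of $\hat F_n\ell_{\theta t}$, where
$$
\ell_{\theta t}(y,x)=1_{\{y\le t\}}\ln\Lambda(\mathbf x'\theta)+1_{\{y>t\}}\ln\{1-\Lambda(\mathbf x'\theta)\}.
$$
With $w=\lambda/\{\Lambda(1-\Lambda)\}$, the score and the information matrix are
$$
\psi_{\theta t}(y,x)=\{1_{\{y\le t\}}-\Lambda(\mathbf x'\theta)\}\,w(\mathbf x'\theta)\,\mathbf x,
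\qquad
\mathcal I_0(t)=\mathbb E\big[(\lambda w)(\mathbf X'\theta_0(t))\,\mathbf X\mathbf X'\big].
$$
Abbreviate $\psi_t=\psi_{\theta_0(t)t}$.

For bounded measurable $\varphi$, let $m_\varphi(s)=\mathbb E[\varphi(T,X)\mid T>s]$, with $m_\varphi(s)=0$ if $S(s)=0$. Define
$$
\zeta_\varphi=\delta L(Y)\varphi(Y,X)+(1-\delta)L(Y)m_\varphi(Y)-\int_{[0,Y)}m_\varphi\,dL. \tag{3.1}
$$
Here, for a left-continuous nondecreasing function $B$, the measure $dB$ gives mass $B(s)-B(0)$ to $[0,s)$. The value of (3.1) at observation $i$ is written $\zeta_{\varphi,i}$.

## 4. Asymptotic Theory

The first condition concerns the binary regression.

**Assumption 4.1.** Model (2.1) holds, $\Theta$ is compact, and each $\theta_0(t)$ is interior to $\Theta$. The law of $X$ is not carried by a hyperplane. On $\mathcal V=\{\mathbf x'\theta:x\in\mathcal X,\theta\in\Theta\}$, the link stays away from zero and one and $\lambda$ is continuously differentiable. Finally, $\lambda(\mathbf x'\theta_0(t))>0$ for $x\in\mathcal X$ and $t\in\mathcal T_0$.

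This is Assumptions 4–5 of DGS with positivity written out. Some such condition is needed, since otherwise the matrix $\mathcal I_0(t)$ inverted in their theorem can be zero. Positivity is explicit in Assumption 3.4 of their April 2019 version. It is also part of Amemiya's (1985) Assumption 9.2.1, to which their revised version refers.

Because $\Lambda$ is a distribution function, Assumption 4.1 makes $\mathcal V$ bounded. As $\Theta$ contains a ball, $\mathcal X$ is then compact.

**Assumption 4.2.** $\mathbb E\|\delta L(Y)\psi_t(Y,X)\|^2<\infty$ for some $t\in\mathcal T_0$.

DGS's Assumption 6(a) imposes this for all $t$, with $L$ replaced by
$$
\gamma^{(0)}(y)=\exp\int_{[0,y)}\frac{dF_C}{1-F_C}.
$$
The continuous part of $F_C$ contributes the same factor to both functions. An atom at $u$ contributes $1+z$ to $L$ and $e^z$ to $\gamma^{(0)}$, where $z=\mathbb P(C=u)/\mathbb P(C>u)$. Hence $L\le\gamma^{(0)}$, and their condition implies ours. Their Assumption 6(b) is not used.

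**Assumption 4.3.** $\mathcal T_0$ is compact and the restriction of $F_T$ to $\mathcal T_0$ is continuous.

This follows from the density condition in DGS's Assumption 7. That condition may be read as concerning either $T$ or $Y$, because every atom of $T$ is an atom of $Y$. Assumption 4.3 also holds for every finite $\mathcal T_0$, so the theorem includes their finite-dimensional limit theorem.

**Theorem 4.1.** *Under Assumptions 2.1 and 4.1–4.3,*
$$
\sup_{t\in\mathcal T_0}\Big\|\sqrt n(\hat\theta_n-\theta_0)(t)-\mathcal I_0^{-1}(t)\frac1{\sqrt n}\sum_{i=1}^n\zeta_{\psi_t,i}\Big\|=o_p(1). \tag{4.1}
$$
*Moreover, $\sqrt n(\hat\theta_n-\theta_0)$ converges weakly in $\ell^\infty(\mathcal T_0)^{k+1}$ to $\mathcal I_0^{-1}\mathbb Z$, where $\mathbb Z$ is a tight centered Gaussian process with covariance $\Omega_0(s,t)=\mathbb E[\zeta_{\psi_s}\zeta_{\psi_t}']$.*

**Remark 4.1.** DGS write the influence function as $\delta\varphi\gamma^{(0)}+(1-\delta)\gamma^{(1)}_\varphi-\gamma^{(2)}_\varphi$. If $C$ has no atoms below $\tau_T$, their definitions reduce to
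$$
\gamma^{(0)}=L,\qquad \gamma^{(1)}_\varphi=Lm_\varphi,\qquad \gamma_\varphi^{(2)}(y)=\int_{[0,y)}m_\varphi\,dL .
$$
The limit in Theorem 4.1 is then exactly theirs.

With atoms, their formula fails in general. Let $T$ be supported on $[1,2]$, and let $C$, independent of $(T,X)$, equal $1/2$ or $3$ with equal probabilities. Then $\hat\theta_n$ is the ordinary maximum likelihood estimator on the uncensored observations, about half the sample. So $\Omega_0(t,t)=2\mathcal I_0(t)$, as (3.1) gives, whereas their formula gives $(e^2/2)\mathcal I_0(t)$. That atoms need care in Stute's representation is known; see Akritas (2000).

The proof bounds the weights in Lemma A.1, linearizes Kaplan-Meier integrals in Lemma A.2, and bounds the variation of $\theta_0$ in Lemma A.3. These give a uniform expansion of the score at $\theta_0(t)$, and a mean value argument concludes.

## Appendix: Proofs

The estimator and (3.1) depend on the data only through $(Y,\delta,\delta X)$. Under Assumption 2.1, the law of this vector is determined by $F$ and $F_C$: its uncensored part is $F(dy,dx)/L(y)$ and its censored part is $S(y)F_C(dy)$. **We may therefore assume that $C$ is independent of $(T,X)$.** We discard the null event on which some $\pi(T_i)=0$. Probabilities are outer where necessary, and $c$ denotes a finite constant that may change from line to line.

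Besides Pinsker's inequality, we use two textbook results.

**(M)** *Isometry and Doob's inequality* (Jacod and Shiryaev, 2003, Chapter I). Let $M_1,\dots,M_n$ be bounded right-continuous martingales of finite variation such that $M_iM_j$ is a martingale for $i\ne j$. Let $[M_i]$ denote quadratic variation. Let $h_i$ be adapted and left-continuous with right limits, with $v=\sum_i\mathbb E\int h_i^2\,d[M_i]<\infty$. Then the Stieltjes integral $Z=\sum_i\int_0^{\cdot}h_i\,dM_i$ is a centered martingale with $\mathbb EZ(\infty)^2=v$ and $\mathbb E\sup_u Z(u)^2\le4v$.

**(B)** *Bracketing central limit theorem* (van der Vaart, 1998, Theorem 19.5). A class of measurable functions is $P$-Donsker if, for each $\epsilon>0$, it can be covered by $N(\epsilon)$ brackets of $L^2(P)$-size $\epsilon$, with $\int_0^1\sqrt{\ln N(\epsilon)}\,d\epsilon<\infty$.

### A.1. The Weights

Let $R_1,D_1$ be the counts $R,D$ computed from units $2,\dots,n$. On $\{Y_1\ge s\}$, the estimator $\hat L(s)$ equals
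$$
\tilde L(s)=\prod_{u<s}\frac{1+R_1(u)+D_1(u)}{1+R_1(u)},
$$
which does not depend on unit 1.

**Lemma A.1.** *Under Assumption 2.1, if $\pi(s)>0$, then*
$$
\mathbb E\Big[\Big(\frac{\tilde L(s)}{L(s)}-1\Big)^2\Big]\le8\min\Big\{1,\frac1{n\pi(s)}\Big\}.
$$

*Proof.* If $N$ is binomial with parameters $(r,q)$, absorbing the denominators into the binomial coefficients gives
$$
\mathbb E\frac1{N+1}\le\frac1{q(r+1)},\qquad
\mathbb E\frac1{(N+1)(N+2)}\le\frac1{q^2(r+1)(r+2)}. \tag{A.1}
$$

Take $s>0$ and condition on $T_2,\dots,T_n$. Let $0=s_0<s_1<\dots<s_p=s$, where the intermediate points are the distinct durations below $s$. Put
$$
N_j=\#\{i\ge2:Y_i\ge s_j\},\qquad
r_j=\#\{i\ge2:T_i\ge s_j,\ C_i\ge s_{j-1}\}\le N_{j-1}.
$$
Given all the $\min(C_i,s_{j-1})$, the count $N_j$ is binomial with parameters $r_j$ and $q_j=L(s_{j-1})/L(s_j)$. The factors of $\tilde L$ over $[s_{j-1},s_j)$ telescope to $(r_j+1)/(N_j+1)$. Hence $V_j=\tilde L(s_j)/L(s_j)$ satisfies
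$$
V_0=1,\qquad V_j=V_{j-1}\,\frac{q_j(r_j+1)}{N_j+1}.
$$

Let $\alpha_j=N_j/(N_j+1)$ and $\beta_j=(N_j+1)/(N_j+2)$, and write $\mathbb E_{j-1}$ for the conditional expectation just described. By (A.1) and $\mathbb E_{j-1}N_j=q_jr_j$,
$$
\mathbb E_{j-1}[\beta_jV_j^2]\le\frac{r_j+1}{r_j+2}V_{j-1}^2\le\beta_{j-1}V_{j-1}^2,
\qquad
\mathbb E_{j-1}\Big[\frac{\alpha_j}{V_j}\Big]=\frac{r_j}{r_j+1}\,\frac1{V_{j-1}}\le\frac{\alpha_{j-1}}{V_{j-1}}.
$$
Iterating, removing the conditioning and dropping the index $p$, we get $\mathbb E[\beta V^2]\le1$ and $\mathbb E[\alpha/V]\le1$.

Now $1/2\le\beta\le1$ and $\beta V\ge\alpha V\ge2\alpha-\alpha/V$, so
$$
\tfrac12(V-1)^2\le\beta V^2-2\beta V+1\le\beta V^2+2\alpha/V-4\alpha+1 .
$$
The right side has mean at most $4\mathbb E[1-\alpha]=4\mathbb E[1/(N+1)]$. Unconditionally $N$ is binomial with parameters $(n-1,\pi(s))$, and (A.1) finishes the proof. ∎

### A.2. Linearization of Kaplan-Meier Integrals

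For bounded $\varphi$, define
$$
M_{\varphi,i}(s)=\varphi(T_i,X_i)1_{\{T_i\le s\}}+m_\varphi(s)1_{\{T_i>s\}}.
$$
This is the conditional mean of $\varphi(T_i,X_i)$ in the filtration that reveals every $C_j$ at time zero and each $(T_j,X_j)$ at time $T_j$. It is a bounded right-continuous martingale that starts at $F\varphi$ and is constant from $T_i$ on. It has finite variation because $S\ge\pi(T_i)>0$ on $[0,T_i)$. By independence, $M_{\varphi,i}M_{\varphi,j}$ is a martingale for $i\neq j$.

Set
$$
\rho_\varphi(u)=\frac1n\sum_{i=1}^n\int_{(0,u\wedge Y_i]}(\hat L-L)\,dM_{\varphi,i},
\qquad \rho^*(\varphi)=\sup_u|\rho_\varphi(u)|,
$$
$$
\Delta_n=\frac{D(Y_{n:n})\hat L(Y_{n:n})}{n},
\qquad
\varepsilon_n^2=\mathbb E\Big[L(T)\min\Big\{1,\frac1{n\pi(T)}\Big\}\Big].
$$
If $\mathbb EL(T)<\infty$, then $\varepsilon_n\to0$ by dominated convergence.

**Lemma A.2.** *Suppose Assumption 2.1 holds and $\mathbb EL(T)<\infty$. For all bounded measurable $\varphi$,*
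$$
\hat F_n\varphi=\frac1n\sum_{i=1}^n\zeta_{\varphi,i}+\rho_\varphi(\infty)-\Delta_nm_\varphi(Y_{n:n}), \tag{A.2}
$$
*and*
$$
\mathbb E\zeta_\varphi=F\varphi,\qquad
\mathbb E\rho^*(\varphi)\le\frac{6\|\varphi\|_\infty\varepsilon_n}{\sqrt n},\qquad
\Delta_n=O_p\Big(\frac{\varepsilon_n}{\sqrt n}\Big). \tag{A.3}
$$

*Proof.* We suppress $\varphi$ in $m$ and $M_i$.

*The identity.* Let $B$ be left-continuous and nondecreasing on $[0,Y_i]$, with $B(0)=1$. Since $M_i=m$ on $[0,Y_i)$, integration by parts gives, for $y\le Y_i$,
$$
F\varphi+\int_{(0,y]}B\,dM_i=B(y)M_i(y)-\int_{[0,y)}m\,dB. \tag{A.4}
$$
Take $y=Y_i$ and note that $M_i(Y_i)=\delta_i\varphi(Y_i,X_i)+(1-\delta_i)m(Y_i)$. For $B=L$, the right side of (A.4) is $\zeta_{\varphi,i}$.

For $B=\hat L$, the measure $d\hat L$ has mass $\hat L(u)D(u)/R(u)$ at $u<Y_{n:n}$, and exactly $R(u)$ of the intervals $[0,Y_i)$ contain $u$. Therefore
$$
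\sum_i\int_{[0,Y_i)}m\,d\hat L=\sum_{u<Y_{n:n}}D(u)\hat L(u)m(u).
$$
This cancels all the censored terms of $\sum_i\hat L(Y_i)M_i(Y_i)$ except those at $Y_{n:n}$. So the right side of (A.4) averages to $\hat F_n\varphi+\Delta_nm(Y_{n:n})$. Subtracting the average for $B=L$ gives (A.2).

*The martingale.* Let $\nu(A)=\mathbb E\int_Ad[M_1]$. For every $s\ge0$,
$$
\nu((s,\infty))=\mathbb E\big[\{M_1(\infty)-M_1(s)\}^2\big]=S(s)\operatorname{Var}(\varphi\mid T>s)\le\|\varphi\|_\infty^2S(s).
$$
Hence $\int g\,d\nu\le\|\varphi\|_\infty^2\mathbb Eg(T)$ for every nondecreasing $g\ge0$.

The measure $d[M_1]$ is carried by $(0,T_1]$, and $[M_1]$, $C_1$ and $\tilde L$ are independent. By Fubini's theorem and Lemma A.1,
$$
\mathbb E\int_{(0,Y_1]}(\hat L-L)^2d[M_1]
=\int L(s)\,\mathbb E\Big[\Big(\frac{\tilde L(s)}{L(s)}-1\Big)^2\Big]\nu(ds)
\le8\|\varphi\|_\infty^2\varepsilon_n^2,
$$
because $L\min\{1,1/(n\pi)\}$ is nondecreasing. By (M), $\mathbb E\rho_\varphi(\infty)=0$ and $\mathbb E[\rho^*(\varphi)^2]\le32\|\varphi\|_\infty^2\varepsilon_n^2/n$. In the same way, $\mathbb E\int_{(0,Y_1]}L^2d[M_1]=\int L\,d\nu<\infty$, so (A.4) and (M) give $\mathbb E\zeta_\varphi=F\varphi$.

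*The boundary term.* Take expectations in (A.2) with $\varphi=1_{\{y>u\}}$, where $u<\tau_T$. Here $\hat F_n\varphi\ge0$, $m\geq 0$, and $m(s)=S(u)/S(s)$ for $s\le u$. Thus
$$
\mathbb E\big[\Delta_n1_{\{Y_{n:n}\le u\}}/S(Y_{n:n})\big]\le1.
$$
If $\Delta_n>0$, some unit is censored at $Y_{n:n}$, so $Y_{n:n}<\tau_T$. Letting $u\uparrow\tau_T$ therefore shows that $\Delta_n=O_p(1)\,S(Y_{n:n})$.

Put $G(u)=\mathbb E[L(T)1_{\{T>u\}}]$. On $\{T>u\}$ we have $\mathbb P(C>u)L(T)\ge1$, so $S(u)^2\le\mathbb P(Y>u)\,G(u)$. With $Y_{n+1}$ an independent copy of $Y$, the Cauchy-Schwarz inequality gives
$$
\{\mathbb ES(Y_{n:n})\}^2\le\mathbb P(Y_{n+1}>Y_{n:n})\,\mathbb EG(Y_{n:n})
\le\frac{\mathbb E[L(T)\{1-\pi(T)\}^n]}{n+1}\le\frac{\varepsilon_n^2}{n}.
$$
This proves the last part of (A.3). ∎

### A.3. The Coefficient Path

**Lemma A.3.** *Under Assumptions 4.1 and 4.3, for all $s,t\in\mathcal T_0$ and $\theta\in\Theta$,*
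$$
\|\theta-\theta_0(t)\|\le c\,\mathbb E|\Lambda(\mathbf X'\theta)-\Lambda(\mathbf X'\theta_0(t))|, \tag{A.5}
$$
$$
\|\theta_0(s)-\theta_0(t)\|\le c\,|F_T(s)-F_T(t)|. \tag{A.6}
$$

*Proof.* For $\theta,\vartheta\in\Theta$ and a unit vector $e$, let
$$
H(\theta,\vartheta,e)=\mathbb E\Big[|\mathbf X'e|\int_0^1\lambda\big(\mathbf X'\vartheta+v\,\mathbf X'(\theta-\vartheta)\big)\,dv\Big].
$$
This function is continuous, and it is positive when $\vartheta=\theta_0(t)$. If $e$ is the direction of $\theta-\vartheta$, then
$$
\mathbb E|\Lambda(\mathbf X'\theta)-\Lambda(\mathbf X'\vartheta)|=\|\theta-\vartheta\|\,H(\theta,\vartheta,e).
$$
Minimizing $H$ over $(\theta,e)$ gives (A.5) with a constant depending on $t$. Taking $\theta=\theta_0(s)$ gives (A.6) with that constant, since $\mathbb P(T\le s\mid X)-\mathbb P(T\le t\mid X)$ has constant sign.

So $\theta_0$ is continuous and $\theta_0(\mathcal T_0)$ is compact. Minimizing $H$ over $\vartheta\in\theta_0(\mathcal T_0)$ as well makes the constant uniform. ∎

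### A.4. Proof of Theorem 4.1

We first record some consequences of the assumptions.

- The first coordinate of $\psi_t$ has modulus at least $\min_{x\in\mathcal X}\lambda(\mathbf x'\theta_0(t))>0$. Assumption 4.2 thus gives $\mathbb EL(T)=\mathbb E[\delta L(Y)^2]<\infty$.
- For $\bar t=\max\mathcal T_0$, the model gives $S(\bar t)>0$, and hence $L(\bar t)<\infty$.
- By Lemma A.3, $\theta_0(\mathcal T_0)$ is at positive distance from the complement of $\Theta$. Also, $\mathcal I_0$ is continuous and positive definite, so $\mathcal I_0^{-1}$ is bounded.

Write $\psi_t(y,x)=1_{\{y\le t\}}a_t(x)+b_t(x)$, where $a_t=w(\mathbf x'\theta_0(t))\mathbf x$ and $b_t=-(\Lambda w)(\mathbf x'\theta_0(t))\mathbf x$. These expressions and their derivatives in the parameter are bounded, so (A.6) gives
$$
\|a_t-a_s\|_\infty+\|b_t-b_s\|_\infty\le c\,|F_T(t)-F_T(s)|. \tag{A.7}
$$
In Steps 1–3 we treat one coordinate at a time.

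**Step 1. Uniform linearization of the score.** For bounded $\varphi$, put $\varphi^{[t]}=\varphi1_{\{y\le t\}}+m_\varphi(t)1_{\{y>t\}}$. By the definitions, $M_{\varphi^{[t]},i}(s)=M_{\varphi,i}(s\wedge t)$, so $\rho_{\varphi^{[t]}}(\infty)=\rho_\varphi(t)$.

With $h=1_{\{y>\bar t\}}$, we have $h^{[t]}=1_{\{y>t\}}S(\bar t)/S(t)$. Therefore
$$
\psi_t=a_t^{[t]}-\frac{m_{a_t}(t)S(t)}{S(\bar t)}\,h^{[t]}+b_t,
\qquad\text{and so}\qquad
|\rho_{\psi_t}(\infty)|\le\rho^*(a_t)+c\,\rho^*(h)+\rho^*(b_t).
$$

The map $\rho^*$ is a seminorm. For $t_1<\dots<t_p$ in $\mathcal T_0$, (A.3) and (A.7) give
$$
\mathbb E\max_j\rho^*(a_{t_j})\le\mathbb E\rho^*(a_{t_1})+\sum_{j=2}^p\mathbb E\rho^*(a_{t_j}-a_{t_{j-1}})\le\frac{c\,\varepsilon_n}{\sqrt n},
$$
with $c$ independent of the points. For each sample, $\rho^*$ is continuous in the sup-norm by (A.4), and $\{a_t\}$ is separable in that norm by (A.7). Monotone convergence therefore extends the bound to $\mathbb E\sup_t\rho^*(a_t)$. The same holds for $b_t$. Since $m_{\psi_t}$ is uniformly bounded, Lemma A.2 yields
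$$
\sup_{t\in\mathcal T_0}\Big|\hat F_n\psi_t-\frac1n\sum_{i=1}^n\zeta_{\psi_t,i}\Big|=O_p\Big(\frac{\varepsilon_n}{\sqrt n}\Big)=o_p(n^{-1/2}). \tag{A.8}
$$

**Step 2. Weak convergence of the linear term.** Since $\mathbb P(L(C)>v)\le1/v$,
$$
\mathbb E[L(Y)^2]=\mathbb E\int_0^{L(T)}2v\,\mathbb P(L(C)>v)\,dv\le2\,\mathbb EL(T)<\infty.
$$

Given $0<\eta<1$, split $\mathcal T_0$ into at most $1+1/\eta$ cells $J$ on which $F_T$ varies by at most $\eta$. The interval $A_J=\bigcup_{s,t\in J}(s,t]$ lies in $(0,\bar t]$ and has $\mathbb P(T\in A_J)\le\eta$. Put $\chi_J(y)=\eta+1_{\{y\in A_J\}}$.

For $s,t\in J$, (A.7) gives $|\psi_t-\psi_s|\le c\chi_J$. Since $S(\bar t)>0$, it follows that $|m_{\psi_t}-m_{\psi_s}|\le c\eta$. Then (3.1) gives
$$
|\zeta_{\psi_t}-\zeta_{\psi_s}|\le c\,\eta L(Y)+c\,L(\bar t)1_{\{T\in A_J\}}.
$$
The right side has $L^2$-norm at most $c\sqrt\eta$. So $\{\zeta_{\psi_t}\}$ is covered by $O(\epsilon^{-2})$ brackets of size $\epsilon$. Also $\mathbb E\zeta_{\psi_t}=F\psi_t=0$, by (A.3) and (2.1). Applying (B) to all coordinates jointly,
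$$
\frac1{\sqrt n}\sum_{i=1}^n\zeta_{\psi_\cdot,i}\ \text{ converges weakly to }\ \mathbb Z\ \text{ in }\ \ell^\infty(\mathcal T_0)^{k+1}. \tag{A.9}
$$

**Step 3. A uniform law of large numbers.** Lemma A.2 shows that $\hat F_n\varphi\to_pF\varphi$ for each bounded $\varphi$. Let $f_{\theta t}(y,x)=f(1_{\{y\le t\}},x,\theta)$, with $f$ continuous on the compact set $\{0,1\}\times\mathcal X\times\Theta$.

By uniform continuity, there are finitely many pairs $(\vartheta,s)$ such that each $f_{\theta t}$ is within some $c\chi_J$ of one of the $f_{\vartheta s}$. As $\hat F_n$ is a positive measure,
$$
\sup_{\theta,t}|(\hat F_n-F)f_{\theta t}|\le\max_{(\vartheta,s)}|(\hat F_n-F)f_{\vartheta s}|+c\max_J(\hat F_n+F)\chi_J\le4c\eta+o_p(1).
$$
Since $\eta$ is arbitrary, the supremum is $o_p(1)$. This applies to $\ell_{\theta t}$ and to the entries of $\dot\psi_{\theta t}=\partial\psi_{\theta t}/\partial\theta'$.

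**Step 4. The estimator.** Pinsker's inequality bounds the Kullback-Leibler divergence between Bernoulli laws with means $p$ and $q$ below by $2(p-q)^2$. Together with Jensen's inequality and (A.5), it gives
$$
\|\theta-\theta_0(t)\|^2\le c\,F(\ell_{\theta_0(t)t}-\ell_{\theta t}).
$$
At $\theta=\hat\theta_n(t)$, the right side is at most $2c\sup_{\theta,t}|(\hat F_n-F)\ell_{\theta t}|$. By Step 3, $\sup_t\|\hat\theta_n(t)-\theta_0(t)\|=o_p(1)$.

With probability tending to one, therefore, all the segments $\theta_v(t)=\theta_0(t)+v(\hat\theta_n-\theta_0)(t)$, $0\le v\le1$, lie in the interior of $\Theta$. On that event the first-order condition reads
$$
0=\hat F_n\psi_t+\Big(\int_0^1\hat F_n\dot\psi_{\theta_v(t)t}\,dv\Big)(\hat\theta_n-\theta_0)(t).
$$
By (2.1), $F\dot\psi_{\theta_0(t)t}=-\mathcal I_0(t)$. Step 3 and the uniform continuity of $\dot\psi$ in $\theta$ show that the matrix in parentheses is $-\mathcal I_0(t)+o_p(1)$, uniformly in $t$. Hence, uniformly in $t$,
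$$
\sqrt n(\hat\theta_n-\theta_0)(t)=\{\mathcal I_0^{-1}(t)+o_p(1)\}\sqrt n\,\hat F_n\psi_t .
$$
Now (A.8) and (A.9) give (4.1). Weak convergence follows because multiplication by the bounded function $\mathcal I_0^{-1}$ is continuous on $\ell^\infty(\mathcal T_0)^{k+1}$. ∎

## References

Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli* 6, 1109–1120.

Amemiya, T. (1985). *Advanced Econometrics*. Harvard University Press.

Arcones, M. A. and E. Giné (1993). Limit theorems for U-processes. *Annals of Probability* 21, 1494–1542.

Baer, B. R. and R. L. Strawderman (2024). On a theory of martingales for censoring. arXiv:2403.02840.

Chernozhukov, V., I. Fernández-Val and B. Melly (2013). Inference on counterfactual distributions. *Econometrica* 81, 2205–2268.

Delgado, M. A., A. García-Suaza and P. H. C. Sant'Anna (2022). Distribution regression in duration analysis: an application to unemployment spells. *Econometrics Journal* 25, 675–698. First version April 2019, arXiv:1904.06185.

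Efron, B. (1967). The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium* 4, 831–853.

Efron, B. and I. M. Johnstone (1990). Fisher's information in terms of the hazard rate. *Annals of Statistics* 18, 38–62.

Gerds, T. A., J. Beyersmann, L. Starkopf, S. Frank, M. J. van der Laan and M. Schumacher (2017). The Kaplan-Meier integral in the presence of covariates: a review. In *From Statistics to Mathematical Finance*. Springer.

Gill, R. D. (1980). *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Annals of Statistics* 11, 49–58.

Jacod, J. and A. N. Shiryaev (2003). *Limit Theorems for Stochastic Processes* (2nd ed.). Springer.

Koul, H., V. Susarla and J. Van Ryzin (1981). Regression analysis with randomly right-censored data. *Annals of Statistics* 9, 1276–1288.

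Mao, L. (2026). Aalen-Johansen as an augmented IPCW estimator. arXiv:2611.32026.

Ritov, Y. and J. A. Wellner (1988). Censoring, martingales, and the Cox model. *Contemporary Mathematics* 80, 191–219.

Robins, J. M. and A. Rotnitzky (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*. Birkhäuser.

Sánchez Sellero, C., W. González Manteiga and I. Van Keilegom (2005). Uniform representation of product-limit integrals with applications. *Scandinavian Journal of Statistics* 32, 563–581.

Satten, G. A. and S. Datta (2001). The Kaplan-Meier estimator as an inverse-probability-of-censoring weighted average. *American Statistician* 55, 207–210.

Stute, W. (1995). The central limit theorem under random censorship. *Annals of Statistics* 23, 422–439.

Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scandinavian Journal of Statistics* 23, 461–471.

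van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. *Statistics and Probability Letters* 7, 311–314.
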